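# Global Convergence and Complexity of the Simple Conic Trust Region Method without Bounded Horizon Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhou and Zhang proved $\liminf\|g_k\|=0$ for their nonmonotone adaptive trust region method with simple conic models. They assumed a twice continuously differentiable objective, a bounded level set and bounded horizon vectors. The last hypothesis fails on every infinite run for $f(x)=\|x\|^4$. We prove the same conclusion, for the unchanged method, whenever $f$ is continuously differentiable and bounded below. Moreover, every accumulation point is stationary, and $\|g_k\|\to0$ if the iterates are bounded or the gradient is uniformly continuous. A single inequality gives an iteration bound for each modulus of continuity of the gradient; it is $O(\varepsilon^{-1-1/\nu})$ for a $\nu$-Hölder gradient. For a range of parameters containing the values used by Zhou and Zhang, we show that this order is attained (with a large enough Lipschitz constant if $\nu=1$) and that continuity of the gradient cannot be dropped. The convergence statements extend to conic methods with bounded full matrices, the same horizon update and the classical radius rule.

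**Keywords** Trust region method · Simple conic model · Horizon vector · Global convergence · Worst-case complexity

**Mathematics Subject Classification (2010)** 65K05 · 90C30 · 90C60

## 1 Introduction

We study the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ has a continuous gradient. We write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and $\|\cdot\|$ is the Euclidean norm.

A trust region method minimizes a model of $f$ over a ball and tests the resulting step against the true decrease [3]. Conic models were introduced by Davidon [4] and Sorensen [17], and combined with trust regions by Di and Sun [6]. They have the form

$$\phi_k(d)=f_k+\frac{g_k^Td}{1+h_k^Td}+\frac12\,\frac{d^TB_kd}{(1+h_k^Td)^2}, \tag{1.2}$$

where $B_k$ is symmetric and the horizon vector $h_k$ is obtained by interpolation at the last two iterates.

Nonmonotone methods compare a trial value with a reference value in place of $f_k$. Grippo et al. [10] used a maximum of recent values, and Zhang and Hager [19] used an average. Gu and Mo [11] took

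$$R_0=f_0,\qquad R_{k+1}=\eta_{k+1}R_k+(1-\eta_{k+1})f_{k+1},\qquad 0\le\eta_{k+1}\le\eta<1. \tag{1.3}$$

Zhou and Zhang [20] combined (1.3) with the choice $B_k=\gamma_kI$ and an adaptive radius of the kind proposed in [15]. Their main result [20, Theorem 4.5] gives $\liminf\|g_k\|=0$ under three hypotheses: the level set $L(x_0)=\{x\mid f(x)\le f_0\}$ is bounded, $f$ is twice continuously differentiable there, and $\sup_k\|h_k\|<\infty$. The third hypothesis also appears in later work on conic methods, for example [21, Assumption 3.1]. It concerns the output of the algorithm, so it cannot be checked in advance, and Example 5.1 shows that it can fail for a convex polynomial.

More is known when the model is quadratic or a line search is used. Rieussec and Bastin [14] obtain $\lim\|g_k\|=0$ and an $O(\varepsilon^{-2})$ bound for a wide class of radius rules, assuming a Lipschitz gradient and bounded model matrices. Diouane et al. [7] treat generalized smoothness. For averaged nonmonotone line searches, stationarity of accumulation points is proved in [5] and complexity bounds in [8]. The order $\varepsilon^{-1-1/\nu}$ is known for gradient descent with Hölder gradients [18]. These results do not cover the method of [20], in which a large horizon vector can both spoil the predicted reduction and cut the radius. We know of no earlier theorem that removes the horizon bound for this method, and of no complexity bound for it.

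In this paper we assume only that $f$ is continuously differentiable and bounded below. Our main result, Theorem 4.8, is the inequality

$$\sum_k\Big(\min_{j\le k}\|g_j\|\Big)\Big(\min_{j\le k}\ell(x_j)\Big)\le \frac{C\,(f_0-\inf f)}{1-\eta}. \tag{1.4}$$

Here $C$ depends only on the parameters of the method. The length $\ell(x)$ is essentially the distance along the steepest descent ray over which the gradient changes by a fixed small fraction, capped by a multiple of $\|\nabla f(x)\|$. Local measures of smoothness in this spirit appear in [12, 16], and bounds without a parametric smoothness class appear in [13]. Inequality (1.4) yields global convergence and the complexity bounds.

The reason behind (1.4) is that the interpolation corrects itself. After a short step, $\|h_{k+1}\|\|d_k\|$ is small, however large $\|h_{k+1}\|$ may be. The horizon can then interfere only with a much longer step.

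Section 2 recalls the algorithm and Section 3 estimates its trial step. Section 4 proves the convergence and complexity results and extends convergence to full matrices. Section 5 gives examples and lower bounds, and Section 6 concludes.

## 2 The Algorithm

The method of [20] uses (1.2) with $B_k=\gamma_kI$. For a trial step $d$, put

$$\mathrm{Pred}_k(d)=\phi_k(0)-\phi_k(d),\qquad \rho_k(d)=\frac{R_k-f(x_k+d)}{\mathrm{Pred}_k(d)}.$$

Once a step $d_k$ is accepted, let

$$a_k=\frac{f_k-f_{k+1}}{-g_k^Td_k},\qquad b_k=\frac{g_{k+1}^Td_k}{g_k^Td_k}.$$

In this notation the interpolation formulas of [20] are

$$\beta_k=\begin{cases}a_k+\sqrt{a_k^2-b_k},&a_k^2\ge b_k,\\ 1,&\text{otherwise},\end{cases}\qquad h_{k+1}=\frac{1-\beta_k}{g_k^Td_k}\,g_k, \tag{2.1}$$

and, with $\hat\gamma_{k+1}=2[\beta_k^2(f_k-f_{k+1})+\beta_kg_{k+1}^Td_k]/\|d_k\|^2$,

$$\gamma_{k+1}=\begin{cases}\hat\gamma_{k+1},&\hat\gamma_{k+1}>0,\\ 2\beta_k^2\delta/\|d_k\|^2,&\text{otherwise}.\end{cases} \tag{2.2}$$

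We also write $m_k=\max\{1/\gamma_k,\ 1/(\gamma_k+h_k^Tg_k)\}$, omitting the second term if its denominator vanishes.

**Algorithm 1** (NASCTR [20])

*Step 0.* Choose $x_0$, positive numbers $\Delta_0,\Delta_{\max},\delta,\theta,\epsilon_\gamma$, and $0<\mu<\mu_1<\mu_2<1$, $0<c_1<1<c_2$, $0<\alpha<1$. Put $k=0$, $\lambda_0=\gamma_0=1$, $h_0=0$, $R_0=f_0$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* If $\|h_k\|\Delta_k\ge1$, replace $\Delta_k$ by $\alpha/\|h_k\|$.

*Step 3.* Compute $d_k$ by Algorithm 2 below, and $\rho_k=\rho_k(d_k)$. If $\rho_k<\mu$, replace $\Delta_k$ by $c_1\Delta_k$ and repeat this step.

*Step 4.* Put $x_{k+1}=x_k+d_k$ and apply (2.1) and (2.2). If $\gamma_{k+1}\le\epsilon_\gamma$ or $\gamma_{k+1}\ge1/\epsilon_\gamma$, replace $\gamma_{k+1}$ by $\theta$.

*Step 5.* Let $\lambda_{k+1}$ be $c_1\lambda_k$, $\lambda_k$ or $c_2\lambda_k$ according as $\rho_k<\mu_1$, $\mu_1\le\rho_k\le\mu_2$ or $\rho_k>\mu_2$. Put $\Delta_{k+1}=\min\{\lambda_{k+1}m_{k+1}\|g_{k+1}\|,\Delta_{\max}\}$.

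*Step 6.* Apply (1.3), increase $k$ by one and return to Step 1.

**Remark 2.1** (1) Step 2 is the safeguard of [20, Remark 2.1(2)]. Every trial radius $\Delta$ therefore satisfies $\|h_k\|\Delta<1$.

(2) The only property of $\gamma_k$ used in Sections 3 and 4 is

$$\gamma_-\le\gamma_k\le\gamma_+,\qquad \gamma_-=\min\{\epsilon_\gamma,\theta,1\},\quad \gamma_+=\max\{1/\epsilon_\gamma,\theta,1\}.$$

Hence the results also cover the experiments of [20], where $\gamma_{k+1}$ is projected onto $[\epsilon_\gamma,1/\epsilon_\gamma]$.

## 3 Solution of the Simple Conic Trust Region Subproblem

Let $u_k=g_k/\|g_k\|$ and $\zeta_k=\gamma_k+h_k^Tg_k$. For a radius $\Delta$, the step of [20] is computed as follows.

**Algorithm 2** If $\zeta_k\ne0$ and $d^N=-g_k/\zeta_k$ satisfies $\|d^N\|\le\Delta$, return $d^N$. Otherwise return $-\Delta u_k$.

The following estimates involve no bound on $\|h_k\|$.

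**Lemma 3.1** *Let $g_k\neq0$ and $\|h_k\|\Delta<1$. Algorithm 2 returns $d=-tu_k$ with $0<t\le\Delta$. With $z=1+h_k^Td$, we have*

$$t\le \frac{z\|g_k\|}{\gamma_k}\le\frac{2\|g_k\|}{\gamma_-}, \tag{3.1}$$

*and the first inequality is an equality if $t<\Delta$. Moreover,*

$$\frac14\|g_k\|t\le \mathrm{Pred}_k(d)\le\frac{\|g_k\|t}{1-\|h_k\|t}. \tag{3.2}$$

*Proof* If $\zeta_k<0$, then $h_k^Td^N=\gamma_k/\zeta_k-1<-1$, so $\|d^N\|>\Delta$. Thus $t=\Delta$ when $\zeta_k\le0$, and $t=\min\{\Delta,\|g_k\|/\zeta_k\}$ when $\zeta_k>0$. In both cases $t\zeta_k\le\|g_k\|$, with equality if $t<\Delta$. This is the same as $t\gamma_k\le z\|g_k\|$. Since $0<1-\|h_k\|t\le z<2$, we obtain (3.1).

Put $s=t/z$, so that $s\le\|g_k\|/\gamma_k$. Then $\mathrm{Pred}_k(d)=\|g_k\|s-\gamma_ks^2/2$ lies between $\|g_k\|s/2$ and $\|g_k\|s$, which gives (3.2). □

Fix the constants

$$\xi=\frac{1-\mu_2}{2},\qquad \chi=\min\{c_1\xi,\alpha\},\qquad \sigma=\Big(\frac{\chi\gamma_-}{12c_2\gamma_+}\Big)^2.$$

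They satisfy $\sigma<\chi<\xi<1/2$ and $\sigma<1/3$. For a point $x$ with $\nabla f(x)\ne0$, let $u=\nabla f(x)/\|\nabla f(x)\|$ and define

$$r(x)=\sup\big\{s\ge0\ \big|\ \|\nabla f(x-tu)-\nabla f(x)\|\le\sigma\|\nabla f(x)\|\ \text{ for all }t\in[0,s]\big\},$$

$$\ell(x)=\min\Big\{c_1r(x),\ \frac{\chi\|\nabla f(x)\|}{2\gamma_+},\ \Delta_0,\ \Delta_{\max}\Big\}.$$

By continuity of $\nabla f$, both $r$ and $\ell$ are bounded away from zero near each nonstationary point.

**Lemma 3.2** *If $R_k\ge f_k$, and the trial step $d=-tu_k$ satisfies $t\le r(x_k)$ and $\|h_k\|t\le\xi$, then $\rho_k(d)>\mu_2$.*

*Proof* We have $f_k-f(x_k+d)=\int_0^tu_k^T\nabla f(x_k-su_k)\,ds\ge(1-\sigma)\|g_k\|t$. By (3.2),

$$\rho_k(d)\ge(1-\sigma)(1-\xi)>1-2\xi=\mu_2.\qquad\square$$

## 4 Convergence Analysis

**Assumption 4.1** The function $f$ is continuously differentiable on $R^n$, and $F:=f_0-\inf f<\infty$.

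This assumption holds throughout the section. From now on $d_k$, $\rho_k$ and $\Delta_k$ denote the accepted step, its ratio and its radius. We put

$$t_k=\|d_k\|,\qquad w_k=\|g_k\|t_k,\qquad D_k=R_k-f_{k+1}.$$

**Lemma 4.2** *Each inner cycle in Step 3 is finite, and $f_k\le R_k\le f_0$. Moreover,*

$$D_k\ge\frac{\mu}{4}w_k,\qquad \sum_kD_k\le\frac{F}{1-\eta}. \tag{4.1}$$

*Proof* Suppose that $f_k\le R_k$, which is true for $k=0$. Lemma 3.2 shows that the inner cycle ends, and (3.2) gives $D_k\ge\mu w_k/4$. By (1.3),

$$R_{k+1}-f_{k+1}=\eta_{k+1}D_k\ge0,\qquad R_k-R_{k+1}=(1-\eta_{k+1})D_k\ge(1-\eta)D_k.$$

The first relation continues the induction. Summing the second and using $R_k\ge\inf f$ completes the proof. □

The next lemma takes the place of the bound on the horizon vectors.

**Lemma 4.3** *For every iteration,*

$$\|h_{k+1}\|t_k=|1-\beta_k|\le1+2\max\{a_k,0\}+\sqrt{|b_k|}, \tag{4.2}$$

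*where $a_k\le D_k/w_k$ and $|b_k|\le\|g_{k+1}\|/\|g_k\|$. If $t_k\le r(x_k)$, then*

$$\|h_{k+1}\|t_k\le3\sqrt\sigma,\qquad \|g_{k+1}-g_k\|\le\sigma\|g_k\|. \tag{4.3}$$

*Proof* Since $g_k^Td_k=-w_k$ and $f_k\le R_k$, the equality and the bounds on $a_k$ and $b_k$ are immediate. If $a_k^2<b_k$, then $h_{k+1}=0$. So let $a_k^2\ge b_k$, in which case $\beta_k$ is a root of $\beta^2-2a_k\beta+b_k=0$. For $a_k\le0$ it is a root of smallest modulus, whence $|\beta_k|\le\sqrt{|b_k|}$. For $a_k>0$ we have $0<\beta_k\le2a_k+\sqrt{|b_k|}$. This proves (4.2).

If $t_k\le r(x_k)$, the definition of $r$ gives the second part of (4.3), together with $|a_k-1|\le\sigma$ and $|b_k-1|\le\sigma$. Hence $a_k^2-b_k\le4\sigma$, and $|1-\beta_k|\le\sigma+2\sqrt\sigma\le3\sqrt\sigma$. □

Call iteration $k$ *long* if $t_k\ge\ell(x_k)$, and *short* otherwise. A short iteration is of *type H* if $\|h_k\|t_k\ge\chi$, and of *type A* if not. The letters refer to the horizon and to the adaptive radius.

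**Lemma 4.4** *Iteration $0$ is long. In an iteration of type A no trial step is rejected, and*

$$t_k=\lambda_km_k\|g_k\|\ge\frac{\lambda_k\|g_k\|}{\gamma_+},\qquad \lambda_k<1,\qquad\lambda_{k+1}=c_2\lambda_k.$$

*Proof* Let $k$ be of type A. Then $1+h_k^Td_k>1/2$ and $t_k<\|g_k\|/(2\gamma_+)$. So the first inequality in (3.1) is strict, and $t_k=\Delta_k$.

If there had been a rejection, the last rejected step would have had length at most $t_k/c_1$. But $t_k/c_1<r(x_k)$ and $\|h_k\|t_k/c_1<\xi$, contrary to Lemma 3.2. Step 2 did not change the radius either, because $\|h_k\|\Delta_k<\alpha$. Since $\Delta_k<\min\{\Delta_0,\Delta_{\max}\}$, it follows that $k\ge1$ and $t_k=\lambda_km_k\|g_k\|$.

In particular $\lambda_k\le\gamma_+t_k/\|g_k\|<1$. Lemma 3.2 gives $\rho_k>\mu_2$, so $\lambda_{k+1}=c_2\lambda_k$. Finally, iteration $0$ is not of type H, since $h_0=0$. □

An iteration of type H may decrease $\lambda_k$. Alternation between the two types could therefore keep the steps short indefinitely. We now exclude this.

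**Lemma 4.5** *If iteration $k-1$ is short and iteration $k$ is of type H, then $k-1$ is also of type H. Moreover, $t_k\ge4t_{k-1}$ and $w_k\ge2w_{k-1}$.*

*Proof* By (4.3) and the choice of $\sigma$,

$$t_k\ge\frac{\chi}{\|h_k\|}\ge\frac{\chi\,t_{k-1}}{3\sqrt\sigma}=\frac{4c_2\gamma_+}{\gamma_-}\,t_{k-1}. \tag{4.4}$$

Also $\|g_{k-1}\|/2\le\|g_k\|\le2\|g_{k-1}\|$. The two growth estimates follow.

The vector $h_k$ is a multiple of $g_{k-1}$. Using (4.3) and $t_k<\ell(x_k)$, we get

$$|h_k^Tg_k|\ge\frac{1-\sigma}{1+\sigma}\|h_k\|\|g_k\|\ge\frac{\chi\|g_k\|}{2t_k}>\gamma_+.$$

Thus $\zeta_k$ is either negative or larger than $\gamma_k$, and so $m_k=1/\gamma_k$. If $k-1$ were of type A, Lemma 4.4 would give

$$t_k\le\frac{\lambda_k\|g_k\|}{\gamma_-}\le\frac{2c_2\lambda_{k-1}\|g_{k-1}\|}{\gamma_-}\le\frac{2c_2\gamma_+}{\gamma_-}\,t_{k-1},$$

which contradicts (4.4). □

Define the nonincreasing sequences

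$$\bar g_k=\min_{j\le k}\|g_j\|,\qquad\bar\ell_k=\min_{j\le k}\ell(x_j),\qquad p_k=\bar g_k\bar\ell_k.$$

**Lemma 4.6** *If $N\ge1$ and $g_0,\dots,g_{N-1}$ are nonzero, then*

$$N\le C\sum_{k=0}^{N-1}\frac{D_k}{p_k},\qquad\text{where}\quad C=\frac{12}{\chi\mu}\Big(2+\frac{\ln(1/c_1)}{\ln c_2}\Big). \tag{4.5}$$

*Proof* Put $y_k=D_k/p_k$, and consider only indices below $N$. Call $k$ *productive* if $w_k\ge p_k$. By (4.1), a productive iteration has $y_k\ge\mu/4$. Every long iteration is productive.

By Lemmas 4.4 and 4.5, each maximal block of consecutive iterations of type H directly follows a long iteration $j$. For this $j$ we have $t_j\ge\bar\ell_{j+1}$ and $a_j\le y_j$. We also have $t_{j+1}\ge\chi t_j/|1-\beta_j|$. Hence (4.2) gives

$$\frac{p_{j+1}}{w_{j+1}}\le\frac{\bar g_{j+1}}{\chi\|g_{j+1}\|}\Big(1+2y_j+\sqrt{\frac{\|g_{j+1}\|}{\|g_j\|}}\Big)\le\frac{2(1+y_j)}{\chi},$$

where we used $\bar g_{j+1}\le\min\{\|g_j\|,\|g_{j+1}\|\}$.

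By Lemma 4.5, the quotient $p_k/w_k$ is at least halved at each further iteration of the block. The $i$th member of the block can thus be unproductive only if $i\le2^{i-1}<2(1+y_j)/\chi$. As $y_j\ge\mu/4$, the block has at most $10y_j/(\chi\mu)$ unproductive members. Different blocks have different $j$. Therefore the number $N'$ of iterations not of type A satisfies

$$1\le N'\le\Big(\frac4\mu+\frac{10}{\chi\mu}\Big)\sum_{k<N}y_k\le\frac{12}{\chi\mu}\sum_{k<N}y_k.$$

The iterations of type A are counted by the usual logarithmic argument. Let $\Lambda_k=\max\{0,\ln(c_2/\lambda_k)\}$, so that $\Lambda_0=\ln c_2$. By Lemma 4.4, an iteration of type A decreases $\Lambda_k$ by $\ln c_2$. Any other iteration increases it by at most $\ln(1/c_1)$. Since $\Lambda_N\ge0$,

$$N-N'\le1+N'\,\frac{\ln(1/c_1)}{\ln c_2}.$$

Combining the last two displays proves (4.5). □

The next lemma is a classical argument; compare [3, Theorem 6.4.6].

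**Lemma 4.7** *Let $\{x_k\}\subset L(x_0)$ be an infinite sequence that does not converge to a nonstationary point. Suppose that*

$$\sum_{k:\ \|g_k\|\ge c}\|x_{k+1}-x_k\|<\infty\quad\text{for every }c>0. \tag{4.6}$$

*Then*

(a) $\liminf_{k\to\infty}\|g_k\|=0$;

(b) *every accumulation point of $\{x_k\}$ is stationary;*

(c) *$\lim_{k\to\infty}\|g_k\|=0$ if $\{x_k\}$ is bounded or $\nabla f$ is uniformly continuous on $L(x_0)$.*

*Proof* (a) If $\|g_k\|\ge c>0$ for all large $k$, then (4.6) makes $\{x_k\}$ converge, and the limit is nonstationary.

(b) Let $x^*$ be a nonstationary accumulation point. Choose $c,s>0$ with $\|\nabla f\|\ge c$ on the ball of radius $2s$ about $x^*$. Take $K$ such that $\|x_K-x^*\|<s$ and the part of the sum (4.6) with $k\ge K$ is less than $s$. By induction all later iterates stay in the ball, which contradicts (a).

(c) For bounded iterates this follows from (b). Otherwise, suppose that $\|g_k\|\ge2c>0$ for infinitely many $k$. For each such $k$, let $k'>k$ be the first index with $\|g_{k'}\|<c$. By (4.6), $\|x_{k'}-x_k\|\to0$, while $\|g_{k'}-g_k\|>c$. This contradicts uniform continuity. □

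**Theorem 4.8** *Under Assumption 4.1, Algorithm 1 satisfies*

$$\sum_k\bar g_k\bar\ell_k\le\frac{CF}{1-\eta}, \tag{4.7}$$

*where the sum runs over all iterates with $g_k\ne0$ and $C$ is given in (4.5). Either the algorithm stops at a stationary point, or conclusions* (a), (b) *and* (c) *of Lemma 4.7 hold.*

*Proof* By Lemma 4.6, $S_N=\sum_{k<N}(CD_k/p_k-1)\ge0$ for every admissible $N$. Summation by parts gives

$$\sum_{k<N}(CD_k-p_k)=p_{N-1}S_N+\sum_{k=1}^{N-1}(p_{k-1}-p_k)S_k\ge0.$$

Together with (4.1), this proves (4.7).

Let the run be infinite. If $x_k$ converged to a nonstationary point, then $\|g_k\|$ and $\ell(x_k)$ would be bounded away from zero, contrary to (4.7). Condition (4.6) holds because $\sum w_k<\infty$. So Lemma 4.7 applies. □

In particular, a bounded level set and a continuous gradient already give $\lim\|g_k\|=0$.

We turn to complexity. Let $N_\varepsilon$ be the first index with $\|g_k\|\le\varepsilon$. By a *modulus* we mean a concave increasing bijection $\omega$ of $[0,\infty)$ onto itself.

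**Corollary 4.9** *Let Assumption 4.1 hold.*

(i) *Suppose that, for some modulus $\omega$ and some $s>0$, we have $\|\nabla f(y)-\nabla f(x)\|\le\omega(\|y-x\|)$ whenever $x\in L(x_0)$ and $\|y-x\|\le s$. Then, as $\varepsilon\to0$,*

$$N_\varepsilon=O\Big(\frac{F}{(1-\eta)\,\varepsilon\,\omega^{-1}(\sigma\varepsilon)}\Big), \tag{4.8}$$

*with a constant independent of $n$, $F$ and $\eta$.*

(ii) *If* (i) *holds with $\omega(t)=Lt^\nu$, $0<\nu\le1$, then $N_\varepsilon=O(\varepsilon^{-1-1/\nu})$. On each infinite run, $\bar g_k=o(k^{-\nu/(1+\nu)})$.*

(iii) *If $\nabla f$ is $L$-Lipschitz on $R^n$, then $O(\varepsilon^{-2})$ evaluations of $f$ and $\nabla f$ suffice to reach $\|g_k\|\le\varepsilon$, provided that $f$ is not evaluated again when the inner cycle repeats a trial point.*

*Proof* (i) For nonstationary $x\in L(x_0)$ we have $r(x)\ge\min\{s,\omega^{-1}(\sigma\|\nabla f(x)\|)\}$. Convexity of $\omega^{-1}$ gives $\omega^{-1}(\sigma\varepsilon)=O(\varepsilon)$. Hence there is $c>0$ such that, for small $\varepsilon$ and all $k<N_\varepsilon$, we have $p_k\ge c\,\varepsilon\,\omega^{-1}(\sigma\varepsilon)$. Now apply (4.7).

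(ii) The first claim is (4.8). For the second, $\bar\ell_k\ge c\,\bar g_k^{1/\nu}$ for some $c>0$. So the nonincreasing sequence $\bar g_k^{1+1/\nu}$ is summable, and $k\bar g_k^{1+1/\nu}\to0$.

(iii) Here $r(x_k)\ge\sigma\|g_k\|/L$ and $\|g_k\|^2\le2LF$. Thus $\ell(x_k)\ge c\|g_k\|$ for some $c>0$, and every long iteration has $t_k/\|g_k\|\ge c$.

Put $M=1+2L/\gamma_-$. By (3.1), the numbers $|a_k|$, $|b_k|$ and $\|g_{k+1}\|/\|g_k\|$ are at most $M$. So (4.2) gives $|1-\beta_k|\le4M$. The first iteration of a block of type H therefore has $t_k/\|g_k\|\ge c':=\chi c/(4M^2)$. This quotient increases along the block, by Lemma 4.5 and (4.3).

Consequently, in an iteration not of type A, all trial lengths lie in $[c'\|g_k\|,2\|g_k\|/\gamma_-]$. They take at most $2+\ln(2/(\gamma_-c'))/\ln(1/c_1)$ different values. An iteration of type A has only one trial point. The claim follows from (ii). □

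The hypothesis of (ii) holds with $\nu=1$ when $L(x_0)$ is bounded and $f$ is twice continuously differentiable near it, which is the setting of [20]. Little-$o$ refinements of this kind were obtained for other methods in [9]. The order in (iii) is optimal among dimension-independent bounds for first-order methods [1].

The self-correction of the horizon does not depend on the matrix being scalar.

**Algorithm 3** Take $\Delta_0\le\Delta_{\max}$ and make the following changes in Algorithm 1.

1. Use (1.2) with arbitrary symmetric matrices satisfying $\|B_k\|\le\gamma_+$. Compute $h_{k+1}$ by (2.1) if $g_k^Td_k<0$, and put $h_{k+1}=0$ otherwise.
2. In Step 2, replace $\Delta_k$ by $\min\{\Delta_k,\alpha/\|h_k\|\}$.
3. For a trial radius $\Delta$, take any $d$ with $\|d\|\le\Delta$ and $\mathrm{Pred}_k(d)\ge\kappa\|g_k\|\min\{\Delta,\|g_k\|/\gamma_+\}$, where $\kappa\in(0,(1-\alpha)/4]$ is fixed.
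4. Start the next iteration with radius $c_1\Delta_k$, $\Delta_k$ or $\min\{c_2\Delta_k,\Delta_{\max}\}$, according to the three cases in Step 5.

Such trial steps exist. By Lemma 3.1, Algorithm 2 with $\gamma_+$ in place of $\gamma_k$ provides one, since $\gamma_+I-B_k$ is positive semidefinite.

**Theorem 4.10** *Under Assumption 4.1, Algorithm 3 is well defined. Either it stops at a stationary point, or conclusions* (a), (b) *and* (c) *of Lemma 4.7 hold.*

*Proof* Consider trial steps $d$ with radii $\Delta\to0$, taken either at a fixed nonstationary iterate or at iterates tending to a nonstationary point. Put $v=-g_k^Td$ and $z=1+h_k^Td\in[1-\alpha,1+\alpha]$. Then $\mathrm{Pred}_k(d)=v/z+O(\Delta^2)$. The required model decrease therefore implies that, eventually, $v\ge\kappa'\Delta$ for a constant $\kappa'>0$. Continuity of the gradient gives

$$f_k-f(x_k+d)=v(1+o(1)),\qquad \nabla f(x_k+d)^Td=-v(1+o(1)). \tag{4.9}$$

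If also $\|h_k\|\Delta\to0$, then $z\to1$. Provided that $R_k\ge f_k$, we obtain

$$\liminf\rho_k(d)\ge1. \tag{4.10}$$

The induction of Lemma 4.2 now shows that the inner cycles are finite, that $f_k\le R_k\le f_0$, and that $\sum D_k<\infty$. Since $D_k\ge\mu\kappa\|g_k\|\min\{\Delta_k,\|g_k\|/\gamma_+\}$, the radii $\Delta_k$ are summable over $\{k\mid\|g_k\|\ge c\}$ for each $c>0$. This gives (4.6).

Suppose that $x_k$ converges to a nonstationary point. Then $\Delta_k\to0$, and (4.9) gives $a_k\to1$ and $b_k\to1$. Hence $\beta_k\to1$ and

$$\|h_{k+1}\|\Delta_k\le|1-\beta_k|\,\|g_k\|/\kappa'\to0.$$

For large $k$ it follows that $\alpha/\|h_{k+1}\|>\Delta_k$. By (4.10), it also follows that every trial step of iteration $k+1$ with radius at most $\Delta_k/c_1$ has ratio above $\mu_2$. Thus, if Step 2 or a rejection reduces the radius in iteration $k+1$, the reduced radius still exceeds $\Delta_k$.

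The starting radius of iteration $k+1$ is at least $\Delta_k$ unless $\rho_k<\mu_1$. In that case the statement just proved, applied to iteration $k$, gives $\Delta_k>\Delta_{k-1}/c_1$. The starting radius $c_1\Delta_k$ then exceeds $\Delta_{k-1}$.

In all cases $\Delta_{k+1}\ge\min\{\Delta_k,\Delta_{k-1}\}$ for large $k$, which contradicts $\Delta_k\to0$. Lemma 4.7 completes the proof. □

## 5 Examples and Lower Bounds

Algorithm 1 is unchanged, so we refer to [20] for its numerical performance. We first show that the hypothesis we have removed is a real restriction.

**Example 5.1** Let $f(x)=\|x\|^4$ and consider any infinite run. Theorem 4.8 gives $x_k\to0$. We have $d_k=-\tau_kx_k$, where $0<\tau_k\le8\|x_k\|^2/\gamma_-$ by (3.1). Direct calculation gives

$$a_k=\frac{1-(1-\tau_k)^4}{4\tau_k},\qquad b_k=(1-\tau_k)^3,\qquad a_k^2-b_k=\frac54\tau_k^2+O(\tau_k^3).$$

Since $a_k=1-\frac32\tau_k+O(\tau_k^2)$, it follows that

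$$\|h_{k+1}\|\|x_k\|=\frac{|1-\beta_k|}{\tau_k}\to\frac{3-\sqrt5}{2}.$$

Thus $\|h_k\|\to\infty$, and [20, Theorem 4.5] applies to no infinite run for this function. Every run with $0<\|x_0\|^2<\gamma_-/8$ is infinite, because then $0<\tau_k<1$ for all $k$.

For the rest of this section we assume that

$$\mu_1\le c_1,\qquad\eta_k=\eta\ \text{ for all }k. \tag{5.1}$$

The experiments in [20] use $\mu_1=0.25$, $c_1=0.5$ and $\eta_k=0.99$. Only the upper reset in Step 4 will occur below, so their projection rule is covered by taking $\theta=1/\epsilon_\gamma$. We prescribe a run and then interpolate it, following the technique of [2].

Let $\varepsilon>0$ and $G=2\varepsilon\max\{1,\sqrt\theta\}$, and choose any sequence $\varrho_k\in\{\mu,\mu_1\}$. Put $\lambda_0=1$, and let $\lambda_{k+1}=c_1\lambda_k$ if $\varrho_k=\mu$ and $\lambda_{k+1}=\lambda_k$ otherwise. Define

$$G_0=t_0=2\varepsilon,\qquad G_k=G,\quad t_k=\lambda_kG/\theta\quad(k\ge1),$$

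$$w_k=G_kt_k,\qquad D_k=\varrho_k(1-\lambda_k/2)w_k,\qquad D_{-1}=0,$$

$$x_0=f_0=0,\qquad x_{k+1}=x_k+t_k,\qquad f_{k+1}=f_k-D_k+\eta D_{k-1}.$$

**Lemma 5.2** *Let (5.1) hold and let $\varepsilon$ be small enough, depending only on the parameters. There is a continuously differentiable function $f$ on $\bigcup_k[x_k,x_{k+1}]$ with $f(x_k)=f_k$, $f'(x_k)=-G_k$ and $|f'|\le4G$, such that $f'$ is $(13G/t_k)$-Lipschitz on $[x_k,x_{k+1}]$. Algorithm 1, applied to $f$ from $x_0$, generates the points $x_k$, and*

$$R_k=f_k+\eta D_{k-1}=-(1-\eta)\sum_{j<k}D_j. \tag{5.2}$$

*Proof* We have $w_k\ge c_1w_{k-1}$ for $k\ge1$, and $0<D_k<\mu_1w_k$. By (5.1), the numbers $a_k=(D_k-\eta D_{k-1})/w_k$ and $b_k=G_{k+1}/G_k$ satisfy $|a_k|<1\le b_k$. For $0\le s\le1$ put

$$f'(x_k+st_k)=-G_k\Big[1+(b_k-1)s+6\Big(a_k-\frac{1+b_k}{2}\Big)s(1-s)\Big].$$

Integration gives the prescribed values. The two bounds follow from $G_k|a_k-(1+b_k)/2|\le2G$.

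For small $\varepsilon$ we have $t_0\le\Delta_0$, $G/\theta\le\Delta_{\max}$ and $2\delta/t_k^2\ge1/\epsilon_\gamma$ for all $k$. Suppose that the algorithm has reached $x_k$ with $h_k=0$, with the stated $\lambda_k$ and $R_k$, and with $\gamma_k=\theta$ if $k\ge1$. Its first trial step is $t_k$, and the predicted reduction is $(1-\lambda_k/2)w_k$. The ratio equals $\varrho_k$, so the step is accepted, and $\lambda_{k+1}$ and $R_{k+1}$ are as stated.

Since $a_k^2<b_k$, we get $\beta_k=1$ and $h_{k+1}=0$. Also $\hat\gamma_{k+1}=2(a_k-b_k)w_k/t_k^2<0$. So (2.2) gives $2\delta/t_k^2$, which Step 4 resets to $\theta$. This completes the induction. □

**Theorem 5.3** *Let (5.1) hold, let $F>0$, and let $\omega$ be a modulus with $\lim_{t\downarrow0}\omega(t)/t>13\max\{1,\theta\}$. For every sufficiently small $\varepsilon$ there is $f:R\to R$ with $|f'(x)-f'(y)|\le\omega(|x-y|)$ and $f(0)-\inf f\le F$, such that Algorithm 1 started at $0$ has*

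$$N_\varepsilon\ge\frac{c_1F}{2(1-\eta)\,G\,\omega^{-1}(13G)},\qquad G=2\varepsilon\max\{1,\sqrt\theta\}. \tag{5.3}$$

*Proof* Put $T=\omega^{-1}(13G)$. For small $\varepsilon$, the condition on $\omega$ gives $T\le\min\{2\varepsilon,G/\theta\}$. Let $m\ge0$ be the largest integer with $c_1^mG/\theta\ge T$. Take $\varrho_k=\mu$ for $k<m$ and $\varrho_k=\mu_1$ afterwards. Then $t_k\ge T$ for all $k$, and $t_k<T/c_1$ for $k\ge\max\{m,1\}$.

Let $N$ be the integer part of the right side of (5.3), and use the function of Lemma 5.2 on $[0,x_N]$. Continue $f'$ affinely to zero over an interval of length $T$ at each end, and by zero beyond. By concavity and monotonicity of $\omega$,

$$|f'(x)-f'(y)|\le13G\min\{1,|x-y|/T\}\le\omega(|x-y|).$$

The terms $D_k$ with $k<\max\{m,1\}$ are dominated by a geometric series with sum $O(\varepsilon^2)$. Each $D_k$ is $O(\varepsilon^2)$, as is the variation of $f$ on each piece. Hence (5.2) gives

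$$f(0)-\inf f\le(1-\eta)\frac{NGT}{c_1}+O(\varepsilon^2)\le\frac F2+O(\varepsilon^2)\le F.$$

Finally, $|g_k|\ge2\varepsilon$ for $k\le N$, so $N_\varepsilon\ge N+1$. □

Under these conditions, (4.8) and (5.3) differ only by constant factors, one of which is inside $\omega^{-1}$. For $\omega(t)=Lt^\nu$, with $L>13\max\{1,\theta\}$ if $\nu=1$, the worst-case number of iterations has exact order $F\varepsilon^{-1-1/\nu}/(1-\eta)$.

The last result shows that continuity of the gradient cannot be dropped from Theorem 4.8.

**Theorem 5.4** *Let (5.1) hold. There is a differentiable, locally Lipschitz function $f:R\to R$ with bounded level sets, whose derivative is continuous except at one point, on which Algorithm 1 converges to a nonstationary point and has $\inf_k|g_k|>0$.*

*Proof* Fix a small $\varepsilon$ in Lemma 5.2. Choose $\varrho_k$ so that $\lambda_k$ takes the value $c_1^i$ exactly $i+1$ times, for $i=0,1,\dots$. Then $\sum t_k<\infty$, so $x_k\to x^*$ and $f_k\to f^*$ for some $x^*$ and $f^*$. If $k\ge1$ and $\lambda_k=c_1^i$, then $x^*-x_k\ge(i+2)c_1t_k$. Thus $t_k=o(x^*-x_k)$.

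For $k\ge1$, the indices $j\ge k$ with $\varrho_j=\mu$ contribute at most $t_k/(1-c_1)$ to $\sum_{j\ge k}t_j$. Since $\lambda_j\to0$, (5.2) gives

$$R_k-f^*=(1-\eta)\sum_{j\ge k}D_j=(1-\eta)\mu_1G\,(x^*-x_k)(1+o(1)).$$

On $[x_k,x_{k+1}]$, the function $f$ differs from $R_k$ by $O(t_k)$. Therefore, with $f(x^*)=f^*$, it has the nonzero left derivative $-(1-\eta)\mu_1G$ at $x^*$.

Extend $f$ to $x<0$ and to $x>x^*$ by strictly convex quadratics with matching values and slopes. The resulting function has the stated properties, and $|g_k|=G$ for all $k\ge1$. □

## 6 Conclusions

The simple conic trust region method of Zhou and Zhang needs no assumption on its horizon vectors. For every continuously differentiable objective that is bounded below, it satisfies (4.7) and is globally convergent in the sense of Theorem 4.8. Under the parameter conditions of Section 5, the resulting Hölder complexity order is attained, and differentiability alone is not enough for convergence.

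For full matrices we have proved convergence but no complexity bound. The constants in Corollary 4.9 depend on $\gamma_+/\gamma_-$ through $\sigma$, and we do not claim that this dependence is sharp.
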